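\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\PP}{\mathbb P}

\title{An Averaging Proof of the Probability Guarantees for Angle Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact guarantees obtained by Lu, Xiao and Ishikawa for their two probabilistic kernel functions, which compare angles and test an angle against a threshold. Earlier analyses of such estimators rest on the conditional distribution of a randomly rotated direction. We never determine that distribution. Instead, we average over the input and then hold the rotation fixed, which requires only invariance, Fubini's theorem and polar coordinates. We also write the threshold test as a comparison, so that one formula covers both tests. The proof holds in every dimension $d\ge3$ and for every configuration of projection vectors.
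\end{abstract}

\section{Introduction}
A similarity search algorithm often computes an inner product only to make a decision: which of two candidates is closer to the query, or whether one candidate is close enough. \citet{ks} call these decisions angle testing. They seek a random function $K$ of two unit vectors, cheaper to evaluate than an inner product, that meets one of the following requirements.

\begin{problem}\label{p:comp}
\textbf{(Comparison)} Whenever $\ip{q,v_1}>\ip{q,v_2}$, the event $K(q,v_1)>K(q,v_2)$ should have probability above $1-\epsilon$, with $\epsilon\le1/2$.
\end{problem}

\begin{problem}\label{p:thr}
\textbf{(Thresholding)} Fix $\theta\in(0,\pi)$, and let $\phi$ be the angle between $q$ and $v$. The event $K(q,v)>\cos\theta$ should have probability at least $1-\epsilon_1$ if $\phi<\theta$, and below $\epsilon_2$ if $\phi>\theta$, with $\epsilon_1,\epsilon_2\le1/2$.
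\end{problem}

Their kernels replace one input $p$ by its \emph{reference vector} $u$, the nearest point in a randomly rotated configuration. Their main result, stated as Lemmas 4.2 and 4.3 of their paper, solves both problems with exact probabilities conditional on the \emph{reference angle} between $p$ and $u$. Its proof, like those of related results on quantization, depends on the following fact, which we quote but do not use.

\begin{lemma}\label{l:old}
\textbf{(Conditional uniformity)} Given the reference angle $\psi$, the vector $u$ is uniformly distributed on $\{z\in\Sph:\ip{z,p}=\cos\psi\}$.
\end{lemma}

The original proof takes this fact from symmetry without further argument. It then quotes a Beta distribution and treats the distribution function, the comparison and the threshold test separately, the last through an auxiliary simplex and four cases. Lemma~\ref{l:old} is intuitive, but it conditions on an event of probability zero. The usual justifications either show that a conditional measure is invariant and invoke uniqueness of the invariant measure on a sphere, or realize the random rotation by Gram--Schmidt orthonormalization of a Gaussian matrix.

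Two observations shorten the argument. (1) The distribution we want is unchanged when the \emph{other} input is rotated about $p$. We may therefore rotate that input at random ourselves, after which $u$ can be treated as a constant. (2) Since $\ip{p,u}$ is the cosine of the reference angle, each test asks for the sign of a single inner product $\ip{w,u}$. For comparison $w=v_1-v_2$, and for thresholding $w=q-(\cos\theta)v$. This paper makes three contributions.

(1) We find the joint distribution of $\ip{w,u}$ and the reference angle by one averaging step, and its Beta form by one substitution (Lemma~\ref{l:main}).

(2) We deduce the whole main result of \citet{ks} by choosing $w$ (Theorems~\ref{t:comp} and~\ref{t:thr}). The simplex and the four cases are no longer needed.

(3) The same calculation gives the comparison probability in closed form, and shows exactly where the monotonicity statements are strict.

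\section{Related Work}
\textbf{Angle testing.} The two kernels descend from CEOs \citep{ceos} and PEOs \citep{peos}, whose analyses let the number of Gaussian projections tend to infinity. \citet{ks} removed this limit. The later analysis of the routing test by \citet{pag} is asymptotic, and refers to the original threshold lemma for the finite guarantee.

\textbf{Quantization after a random rotation.} The closest earlier argument is that of RaBitQ \citep{rabitq}. For the hypercube configuration, it expresses the estimation error through one coordinate of a uniform point on a sphere, using the Gram--Schmidt model of the rotation. \citet{cache} likewise reduce their analysis to conditional uniformity. \citet{block} bound the inner-product distortion of general ratio estimators. \citet{cosearch} allow a general decoding map; they condition on the rotated data vector and use the uniformity of the perpendicular direction of the rotated query. Thus the formula in Lemma~\ref{l:main} is known in substance. We contribute its derivation without conditional uniformity, and the reduction of both tests to it.

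\textbf{Sources of the method.} Our ingredients are classical. \citet{drive} use invariance under composition with a fixed rotation to prove unbiasedness. Trading a random rotation for a random input is familiar from proofs of the Johnson--Lindenstrauss lemma \citep{dg}, and a similar exchange of integrals proves the uniqueness of invariant measures. The angle between two independent directions has a fixed distribution as soon as one of them is uniform, a standard fact in the theory of the correlation coefficient \citep[Sec.~5.1]{muirhead}. Finally, \citet{scann} analyze a fixed quantizer by \emph{assuming} that the query is uniformly distributed. Here the inputs are arbitrary, and the random input is only a device of the proof.

\section{The Two Kernel Functions}\label{s:kernels}
Throughout, $d\ge3$. Let $H$ be a uniformly random rotation in $SO(d)$. We use only its invariance: for each fixed $R\in SO(d)$, both $HR$ and $RH$ are distributed as $H$. By transposition, $H^\top$ has the same property.

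Let $S$ be any nonempty finite list of unit vectors, and $HS$ the rotated list. Write $Z_S(x)$ for the member of $S$ having the largest inner product with $x$, taking the first in case of a tie, and put $A_S(x)=\ip{x,Z_S(x)}$. For $q,v\in\Sph$, the kernels of \citet{ks} are
\begin{equation}
K^1_S(q,v)=\ip{v,Z_{HS}(q)},\qquad
K^2_S(q,v)=\frac{\ip{Hq,Z_S(Hv)}}{A_S(Hv)}.
\end{equation}
For a fixed $p\in\Sph$, define the reference vector $u$ and reference angle $\Psi\in[0,\pi]$ by
\begin{equation}\label{e:u}
u=H^\top Z_S(Hp),\qquad \cos\Psi=\ip{p,u}.
\end{equation}

Remarks. (1) \textbf{(A common form)} With $p=v$, we have $K^2_S(q,v)=\ip{q,u}/\ip{v,u}$ and $A_S(Hv)=\cos\Psi$. For the first kernel, note that $Z_{HS}(q)=HZ_S(H^\top q)$. Taking $p=q$, and $H^\top$ in place of $H$ in Eq.~\eqref{e:u}, therefore gives $K^1_S(q,v)=\ip{v,u}$ and $A_{HS}(q)=\cos\Psi$.

(2) \textbf{(The distribution function)} Let $I_t$ be the regularized incomplete Beta function, extended by $0$ for $t\le0$ and by $1$ for $t\ge1$. Set
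\begin{equation}
G(s)=I_{(1+s)/2}\Big(\frac{d-2}{2},\frac{d-2}{2}\Big).
\end{equation}
The Beta density with equal parameters is positive on $(0,1)$ and symmetric about $1/2$. Hence $G$ is a continuous CDF, strictly increasing on $[-1,1]$, with $G(-s)=1-G(s)$ and $G(0)=1/2$.

\section{Analysis of Probability Guarantees}
We first recall the property required of the second kernel.

\begin{definition}[\citealp{ks}]\label{d:sens}
A kernel $K$ is \textbf{angle-sensitive} if, for each $\theta\in(0,\pi)$, there are functions $p_1$ on $(0,\theta]$ and $p_2$ on $(\theta,\pi)$ such that, for inputs at angle $\phi\in(0,\pi)$,
\[
\PP[K(q,v)\ge\cos\theta]\ge p_1(\phi)\ \text{ if }\phi\le\theta,\qquad
\PP[K(q,v)\ge\cos\theta]<p_2(\phi)\ \text{ if }\phi>\theta,
\]
where $p_2$ is strictly decreasing and every value of $p_1$ exceeds every value of $p_2$.
\end{definition}

The next lemma contains all the probability theory we need. The two theorems after it are Lemmas 4.2 and 4.3 of \citet{ks}, with the comparison probability made explicit. All proofs are in Appendix~\ref{a:proofs}.

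\begin{lemma}\label{l:main}
Fix $p\in\Sph$ and $w\in\mathbb R^d$, and put $a=\ip{w,p}$ and $b=\norm{w-ap}$. Then
\begin{equation}\label{e:law}
\big(\Psi,\ \ip{w,u}\big)\quad\text{is distributed as}\quad
\big(\Psi,\ a\cos\Psi+bW\sin\Psi\big),
\end{equation}
where $W$ is independent of $\Psi$ and has CDF $G$. In particular, for $b>0$ and $\psi\in(0,\pi)$,
\begin{equation}\label{e:sign}
\PP[\ip{w,u}>0\mid\Psi=\psi]=\PP[\ip{w,u}\ge0\mid\Psi=\psi]=G\Big(\frac ab\cot\psi\Big).
\end{equation}
\end{lemma}

\begin{theorem}\label{t:comp}
\textbf{(Comparison)} Condition on $A_{HS}(q)=\cos\psi$, where $q\in\Sph$ and $\psi\in(0,\pi)$.

(1) If $v\in\Sph$ makes an angle $\phi\in(0,\pi)$ with $q$, then for $x\in[\cos(\phi+\psi),\cos(\phi-\psi)]$ the CDF of $K^1_S(q,v)$ at $x$ is
\[
I_t\Big(\frac{d-2}{2},\frac{d-2}{2}\Big),\qquad
t=\frac12+\frac{x-\cos\phi\cos\psi}{2\sin\phi\sin\psi}.
\]

(2) Let $v_1,v_2\in\Sph$ satisfy $a:=\ip{q,v_1-v_2}>0$. The probability that $K^1_S(q,v_1)>K^1_S(q,v_2)$ is nonincreasing in $\psi$, strictly so while it lies in $(0,1)$. It exceeds $1/2$ for $\psi<\pi/2$, as Problem~\ref{p:comp} requires. If $b:=\norm{v_1-v_2-aq}>0$, it equals $G((a/b)\cot\psi)$.
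\end{theorem}

\begin{theorem}\label{t:thr}
\textbf{(Thresholding)} Let $q,v\in\Sph$ make an angle $\phi\in(0,\pi)$, and let $\theta\in(0,\pi)$. Condition on $A_S(Hv)=\cos\psi$, where $\psi\in(0,\pi/2)$. The events $K^2_S(q,v)>\cos\theta$ and $K^2_S(q,v)\ge\cos\theta$ both have probability
\[
P(\phi)=I_{t'}\Big(\frac{d-2}{2},\frac{d-2}{2}\Big),\qquad
t'=\frac12-\frac{\cos\theta-\cos\phi}{2\sin\phi\tan\psi}.
\]
We have $P(\phi)\ge1/2$ for $\phi\le\theta$ and $P(\phi)<1/2$ for $\phi>\theta$, as Problem~\ref{p:thr} requires. The function $P$ is nonincreasing, strictly so while it lies in $(0,1)$, and $K^2_S$ is angle-sensitive.
\end{theorem}

Remarks. (1) \textbf{(Meaning of the conditioning)} Since $W$ is independent of $\Psi$, conditioning in Eq.~\eqref{e:law} amounts to substituting $\psi$ for $\Psi$. We always use this version of the conditional distribution. The original statements write the conditions as $A_S(q)=\cos\psi$ and $A_S(v)=\cos\psi$, leaving the rotation implicit.

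(2) \textbf{(Strict inequalities)} The formulas are exact, so the monotonicity statements cannot be strengthened: the probabilities equal $0$ or $1$ once the argument of $G$ leaves $(-1,1)$. Similarly, the value $\epsilon_2=I_{t'}$ in the original lemma is attained with equality, as the original proof also shows. The strict inequality in Problem~\ref{p:thr} holds for every larger $\epsilon_2$, including $1/2$. For $\phi=0$ and $\phi=\pi$, the kernel $K^2_S$ equals $1$ and $-1$ respectively, and the test makes no error.

\section{Conclusions}
Both angle tests ask on which side of a hyperplane the reference vector lies. The probability of each answer can be computed by averaging over the input while the reference vector stays fixed. Compared with the original proof, this merges three calculations into one and removes the simplex with its case analysis. Compared with the related arguments for rotated quantizers, which are already short, it removes conditional uniformity and the theory of the random rotation needed to justify it.

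\appendix
\section{Proofs}\label{a:proofs}

\subsection{Proof of Lemma~\ref{l:main}}
Let $E$ be the unit sphere of $p^\perp$, and write $w=ap+b\eta_0$ with $\eta_0\in E$.

\textbf{Averaging over the input.} Since $\dim p^\perp\ge2$, for each $\eta\in E$ some $R\in SO(d)$ fixes $p$ and sends $\eta_0$ to $\eta$. By Eq.~\eqref{e:u}, replacing $H$ by $HR$ turns $u$ into $R^\top u$. This preserves $\Psi$ and turns $\ip{w,u}$ into $\ip{ap+b\eta,u}$. Hence $(\Psi,\ip{w,u})$ is distributed as $(\Psi,\ip{ap+b\eta,u})$ for every $\eta\in E$. By Fubini's theorem, the same holds when $\eta$ is drawn uniformly from $E$, independently of $H$.

\textbf{Holding the rotation fixed.} Write $u=(\cos\Psi)p+(\sin\Psi)e$ with $e\in E$, taking $e=\eta_0$ if $\sin\Psi=0$. Then
\[
\ip{ap+b\eta,u}=a\cos\Psi+bW\sin\Psi,\qquad W=\ip{\eta,e}.
\]
For each fixed $H$, the vector $e$ is fixed. So $W=\cos\alpha$, where $\alpha$ is the polar angle of a uniform point on the $(d-2)$-dimensional sphere $E$ and has density proportional to $\sin^{d-3}\alpha$ on $(0,\pi)$. Substitute $t=(1+\cos\alpha)/2$, so that $\sin^2\alpha=4t(1-t)$ and $|\mathrm dt|=\frac12\sin\alpha\,\mathrm d\alpha$. Then $(1+W)/2$ has density proportional to $(t(1-t))^{(d-4)/2}$, which says that $W$ has CDF $G$. As this CDF is the same for every $H$, the variable $W$ is independent of $H$, and hence of $\Psi$. This proves Eq.~\eqref{e:law}.

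Finally, $a\cos\psi+bW\sin\psi>0$ means $W>-(a/b)\cot\psi$. Eq.~\eqref{e:sign} follows from the symmetry and continuity of $G$. \qed

\subsection{Proof of Theorem~\ref{t:comp}}
Take $p=q$, so that $K^1_S(q,v)=\ip{v,u}$ as in Remark (1) of Sec.~\ref{s:kernels}.

(1) Choose $w=v$. Then $a=\cos\phi$ and $b=\sin\phi$, and by Eq.~\eqref{e:law} the conditional CDF at $x$ is
\[
G\Big(\frac{x-\cos\phi\cos\psi}{\sin\phi\sin\psi}\Big)=I_t\Big(\frac{d-2}{2},\frac{d-2}{2}\Big).
\]

(2) Choose $w=v_1-v_2$. The event is $\ip{w,u}>0$. If $b>0$, its probability is $G((a/b)\cot\psi)$ by Eq.~\eqref{e:sign}. The assertions follow because $a>0$ and $\cot\psi$ is strictly decreasing and positive for $\psi<\pi/2$. If $b=0$, then $\ip{w,u}=a\cos\psi$, so the probability is $1$ for $\psi<\pi/2$ and $0$ otherwise. \qed

\subsection{Proof of Theorem~\ref{t:thr}}
Take $p=v$ and $w=q-(\cos\theta)v$. Then $a=\cos\phi-\cos\theta$, $b=\sin\phi$, and
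\[
K^2_S(q,v)-\cos\theta=\frac{\ip{w,u}}{\cos\Psi}.
\]
Since $\cos\psi>0$, Eq.~\eqref{e:sign} shows that both events have probability
\[
P(\phi)=G\big(r(\phi)\cot\psi\big),\qquad r(\phi)=\frac{\cos\phi-\cos\theta}{\sin\phi},
\]
which is the stated formula. Now $r(\theta)=0$ and $r'(\phi)=(\cos\theta\cos\phi-1)/\sin^2\phi<0$. This gives the monotonicity of $P$ and both comparisons with $1/2$.

For Definition~\ref{d:sens}, take $p_1=1/2$ and
\[
p_2(\phi)=\frac12-\Big(\frac12-P(\phi)\Big)\frac{\phi}{\pi},\qquad\theta<\phi<\pi.
\]
The factor $1/2-P(\phi)$ is positive and nondecreasing, while $\phi/\pi$ lies in $(0,1)$ and is strictly increasing. Thus $p_2$ is strictly decreasing and $P(\phi)<p_2(\phi)<1/2$. \qed

\end{document}
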